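# A short convergence proof for a derivative-free exact penalty algorithm, with a correction to its hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liuzzi and Lucidi proposed a derivative-free algorithm for inequality constrained optimization that minimizes a smoothed exact penalty function with shifted barrier terms. Their theorem assumes compactness, an extended Mangasarian–Fromovitz condition and suitable search directions. It states that the penalty parameter is reduced finitely often and that the accumulation points of a specified subsequence are Karush–Kuhn–Tucker points. We show by an example that the theorem, as printed in their 2007 report, is false. We then give a short, self-contained proof of it under any one of three additional conditions: the initial constraint violation is below every barrier shift; the two exponents of the algorithm satisfy $2q_2<1+q_1$; or one term is added to the penalty test. The first condition holds whenever the shifts are equal or the starting point is feasible. Both conclusions follow from one proposition on multiplier estimates, and the problem functions need only be $C^1$ instead of $C^2$.

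*Key words:* derivative-free optimization, nonlinear programming, exact penalty functions, exponential smoothing

*AMS subject classifications:* 65K05, 90C30, 90C56

## 1. Introduction

This note concerns the problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad Ax\le b, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, but only their values are available.

In [5], Liuzzi and Lucidi introduced Algorithm DeFCon for Problem (1). It performs line searches on a smoothed $\ell_\infty$ penalty function, whose barrier terms keep each $g_i$ below a shift $\alpha_i>0$. Their main theorem [5, Propositions 4.1 and 4.3], stated for $C^2$ functions, has two parts. First, the penalty parameter is reduced only finitely many times. Second, the iterates at which the smoothing parameter decreases accumulate only at Karush–Kuhn–Tucker (KKT) points. All our statements refer to the report [5]; we have not compared it with the journal version [6].

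The argument of [5], the only one we know of, treats the two parts separately.

- For the first part, it constructs uniform descent directions at infeasible points. It then contradicts their existence by an estimate of the Hessian of the smoothed function.
- For the second part, it invokes the convergence theory of the minimax method of [7] to obtain a stationary point of the nonsmooth penalty function. It then relates such points to KKT points.

We replace both arguments by one observation. The gradient of the smoothed function is $\nabla f+\sum_i w_i\nabla g_i$ with positive weights $w_i$, and during the relevant iterations each weight varies only by a factor $1+o(1)$. The line searches therefore yield a Fritz John condition in the limit, and the constraint qualification keeps the weights bounded. At an infeasible point the weights sum to at least $1/(2\epsilon)$, where $\epsilon$ is the penalty parameter, and this gives the first part. At a feasible limit they converge along a subsequence to KKT multipliers, and this gives the second. We use no second derivatives, no nonsmooth stationarity and no exactness theory. Apart from elementary analysis, the only result quoted is Farkas' lemma.

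The ingredients have precedents. Normalizing the weights of a penalty gradient is the device of McShane's proof of the multiplier rule [10]. In [8], and later in [3, 2], multiplier estimates are used to analyze derivative-free methods for $C^1$ problems, with other merit functions and with a penalty parameter that tends to zero. These analyses are the closest to ours. The stability of exponential weights under small perturbations is well known; see [4] for a second-order form.

The theorem cannot be proved exactly as printed, because the iterates may converge to an infeasible point on the barrier. We prove it when the initial violation is smaller than every $\alpha_i$, which is the case in which the faulty step of [5] is easily repaired. We also prove it for arbitrary shifts and admissible starting points, either when $2q_2<1+q_1$ or after a small change in the penalty test. The implication from the first part to the second needs no additional condition.

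Section 2 fixes the notation and the assumptions. Section 3 contains the proposition on the weights, and Section 4 deduces the theorem from it. The counterexample is in Section 5, and Section 6 concludes.

## 2. The penalty terms and the assumptions

Let $a_j^\top$ be the rows of $A$, and let $X=\{x:Ax\le b\}$. Fix $\alpha_1,\dots,\alpha_m>0$ and put

$$s_i(x)=\alpha_i-g_i(x),\qquad s(x)=\min_i s_i(x),\qquad v(x)=\max\{0,g_1(x),\dots,g_m(x)\},$$

$$\Omega=\{x: s(x)>0\},\qquad \mathcal S=X\cap\Omega .$$

For $x\in X$ and $\nu\ge0$, define

$$T(x;\nu)=\{d:\ a_j^\top d\le0\ \text{ whenever }\ a_j^\top x\ge b_j-\nu\},\qquad T(x)=T(x;0).$$

The following assumptions are those of [5], and they are in force throughout.

**Assumption 1.** *The closure $\bar{\mathcal S}$ is compact.*

**Assumption 2.** *For every $x\in\bar{\mathcal S}$ there is a $d\in T(x)$ with $\nabla g_i(x)^\top d<0$ whenever $g_i(x)\ge0$.*

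Farkas' lemma says that if $c^\top d\ge0$ for all $d\in T(\bar x)$, then $-c$ is a nonnegative combination of the $a_j$ active at $\bar x$. Hence a feasible point $\bar x$ is a KKT point of Problem (1) if some $\lambda\ge0$ satisfies

$$\lambda_i=0\ \text{ whenever } g_i(\bar x)<0,\qquad \Big(\nabla f(\bar x)+\sum_i\lambda_i\nabla g_i(\bar x)\Big)^{\!\top} d\ge0\quad\forall d\in T(\bar x). \tag{2}$$

For $\epsilon>0$, the penalty terms of [5] are defined on $\Omega$ by

$$h_i(x;\epsilon)=\frac{g_i(x)}{\epsilon}+\frac{g_i(x)}{s_i(x)}=\frac{g_i(x)}{\epsilon}+\frac{\alpha_i}{s_i(x)}-1. \tag{3}$$

## 3. The smoothed function and its weights

For $\mu>0$ and $x\in\Omega$, the exponential smoothing [1, 11] of the penalty function is

$$Z(x;\mu,\epsilon)=f(x)+\mu\ln\Big(1+\sum_{i=1}^m e^{h_i(x;\epsilon)/\mu}\Big). \tag{4}$$

We set $Z=+\infty$ outside $\Omega$. With $h_0=0$ and $H=\max_{0\le i\le m}h_i$, we have $Z=f+H+\mu\ln\sum_{i=0}^m e^{(h_i-H)/\mu}$. The logarithm lies in $[0,\ln(m+1)]$ and is nondecreasing in $\mu$. Thus $Z$ is nondecreasing in $\mu$, and

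$$f+H\le Z\le f+H+\mu\ln(m+1). \tag{5}$$

Differentiating (4) gives

$$\nabla Z=\nabla f+\sum_{i=1}^m w_i\nabla g_i,\qquad w_i=\frac{e^{h_i/\mu}}{1+\sum_{j=1}^m e^{h_j/\mu}}\Big(\frac1\epsilon+\frac{\alpha_i}{s_i^2}\Big)>0. \tag{6}$$

If $v(x)>0$, then some $e^{h_i/\mu}$ exceeds $1$. Consequently

$$v(x)>0\quad\Longrightarrow\quad\sum_i w_i(x;\mu,\epsilon)\ge\frac1{2\epsilon}. \tag{7}$$

Given sequences $\{\mu_k\}$ and $\{\epsilon_k\}$, we write $Z_k=Z(\cdot\,;\mu_k,\epsilon_k)$ and $w^k=w(\cdot\,;\mu_k,\epsilon_k)$. The next proposition is the core of the proof. It applies whether or not $\epsilon_k\to0$.

**Proposition 3.1.** *Let $z_k\in\mathcal S$ converge to $\bar x$. Let $\mu_k,\epsilon_k,\Delta_k$ be positive, with $\{\epsilon_k\}$ bounded and*

$$\mu_k\to0,\qquad \frac{\Delta_k}{\mu_k\epsilon_k}\to0,\qquad\frac{\Delta_k}{\mu_k\,s(z_k)^2}\to0. \tag{8}$$

*Suppose that the cone $T(\bar x)$ is generated by vectors $p$ each of which admits, for all large $k$, a point $y_k\in\mathcal S$ and a step $\xi_k>0$ with*

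$$\|y_k-z_k\|+\xi_k=O(\Delta_k),\qquad Z_k(y_k+\xi_kp)\ge Z_k(y_k)-\gamma\xi_k^2, \tag{9}$$

*where $\gamma>0$ is a constant. Then a subsequence of $\{w^k(z_k)\}$ converges to a vector $\lambda\ge0$ that satisfies (2).*

**Proof.** Since $\epsilon_k$ and $s(z_k)$ are bounded, (8) gives $\Delta_k\to0$ and $\Delta_k/s(z_k)\to0$. Consider any sequence $u_k=z_k+O(\Delta_k)$. We have $g_i(u_k)-g_i(z_k)=O(\Delta_k)$, so $s_i(u_k)/s_i(z_k)\to1$. In particular, $u_k\in\Omega$ for large $k$. By (3) and (8),

$$h_i(u_k;\epsilon_k)-h_i(z_k;\epsilon_k)=\big(g_i(u_k)-g_i(z_k)\big)\Big(\frac1{\epsilon_k}+\frac{\alpha_i}{s_i(u_k)s_i(z_k)}\Big)=o(\mu_k).$$

So every positive term in the formula (6) for $w_i$ changes by a factor $1+o(1)$ between $z_k$ and $u_k$, and therefore

$$w_i^k(u_k)=(1+o(1))\,w^k_i(z_k). \tag{10}$$

Put $N_k=1+\sum_iw_i^k(z_k)$. Pass to a subsequence along which $(1,w^k(z_k))/N_k$ converges to a probability vector $(\omega_0,\omega_1,\dots,\omega_m)$.

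Let $p$ be one of the generators. By the first paragraph, the segment from $y_k$ to $y_k+\xi_kp$ lies in $\Omega$ for large $k$. By (9) and the mean value theorem, it contains a point $u_k$ with $\nabla Z_k(u_k)^\top p\ge-\gamma\xi_k$. Dividing by $N_k$ and using (6) and (10), we obtain in the limit

$$\Big(\omega_0\nabla f(\bar x)+\sum_{i=1}^m\omega_i\nabla g_i(\bar x)\Big)^{\!\top}p\ge0. \tag{11}$$

By taking nonnegative combinations, (11) extends to every $p\in T(\bar x)$.

If $g_i(\bar x)<0$, then eventually $g_i(z_k)\le-c$ for some $c>0$. Hence $h_i(z_k;\epsilon_k)\le-c/\epsilon_k$ and $s_i(z_k)\ge\alpha_i$. As $e^{-t}\le1/t$ for $t>0$,

$$w_i^k(z_k)\le e^{-c/(\mu_k\epsilon_k)}\Big(\frac1{\epsilon_k}+\frac1{\alpha_i}\Big)\le\frac{\mu_k}{c}\Big(1+\frac{\epsilon_k}{\alpha_i}\Big)\to0,$$

so $\omega_i=0$.

If $\omega_0$ were zero, all the mass of $\omega$ would thus lie on indices with $g_i(\bar x)\ge0$, and the direction of Assumption 2 would violate (11). Hence $\omega_0>0$. It follows that $w_i^k(z_k)\to\lambda_i:=\omega_i/\omega_0$, and (2) holds. □

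## 4. The algorithm and its global convergence

We restate Algorithm DeFCon of [5] with a single iteration counter. Its inner iteration comes from [7]. At iteration $k$, a step $\sigma$ from $y$ along $p$ is called *acceptable* if

$$Z_k(y+\sigma p)<Z_k(y)-\gamma\sigma^2 .$$

> **Line search** $(y,p,t)\mapsto(\sigma,t^+)$
>
> **Step 1.** Let $\bar\sigma=\sup\{\sigma\ge0:y+\sigma p\in X\}$ and set $\sigma=\min\{\bar\sigma,t\}$. If $\sigma$ is not acceptable, return $(0,\theta t)$.
>
> **Step 2.** While $\sigma<\bar\sigma$ and $\min\{\bar\sigma,\sigma/\delta\}$ is acceptable, replace $\sigma$ by $\min\{\bar\sigma,\sigma/\delta\}$. Then return $(\sigma,\sigma)$.

> **Algorithm DeFCon**
>
> **Data.** $\tilde x\in\mathcal S$; $\ \tilde t,\epsilon_0,\mu_0,\gamma>0$; $\ \theta,\delta,\tau\in(0,1)$; $\ 0<q_1<q_2<1$.
>
> Set $x_0=\tilde x$ and $t_0^1=\tilde t$, and repeat the following for $k=0,1,\dots$
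>
> **Step 1** *(sweep).* Choose $D_k=\{p_k^1,\dots,p_k^{r_k}\}$ with $r_k\ge1$, and set $y_k^1=x_k$. For $\ell=1,\dots,r_k$, run the line search $(y_k^\ell,p_k^\ell,t_k^\ell)\mapsto(\sigma_k^\ell,t_k^{\ell+1})$ and set $y_k^{\ell+1}=y_k^\ell+\sigma_k^\ell p_k^\ell$. Set $z_k=y_k^{r_k+1}$.
>
> **Step 2** *(smoothing parameter).* Set $\Delta_k=\max_{1\le\ell\le r_k+1}t_k^\ell$ and $\mu_{k+1}=\min\{\mu_k,\Delta_k^{q_1}\}$.
>
> **Step 3** *(penalty test).* If
> $$\Delta_k^{q_2}/\mu_{k+1}<\min\{\epsilon_k,v(z_k)\}, \tag{12}$$
> set $\epsilon_{k+1}=\tau\Delta_k^{q_2}/\mu_{k+1}$ and $t_{k+1}^1=\tilde t$; then set $x_{k+1}=\tilde x$ if $Z_{k+1}(\tilde x)\le Z_{k+1}(z_k)$, and $x_{k+1}=z_k$ if not.
>
> If the test fails, set $\epsilon_{k+1}=\epsilon_k$, $t_{k+1}^1=t_k^{r_k+1}$ and $x_{k+1}=z_k$.

All accepted points lie in the bounded set $\mathcal S$. Hence every line search terminates and $\{x_k\}$ is bounded. The sequences $\{\mu_k\}$ and $\{\epsilon_k\}$ are positive and nonincreasing. The requirement on the directions is again that of [5].

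**Assumption 3.** *The sets $D_k$ are drawn from one finite set of unit vectors, and $r_k$ is bounded. There is a $\bar\nu>0$ such that $D_k\cap T(x_k;\nu)$ generates the cone $T(x_k;\nu)$ for all $k$ and all $\nu\in[0,\bar\nu]$.*

To prove that the penalty parameter settles, we need one of the following conditions.

- **(A)** $v(\tilde x)<\min_i\alpha_i$. This is automatic if $\tilde x$ is feasible or if all the $\alpha_i$ are equal.
- **(B)** $2q_2<1+q_1$.
- **(C)** The algorithm uses, in place of (12), the test
$$\Delta_k^{q_2}/\mu_{k+1}<\min\{\epsilon_k,v(z_k),s(z_k)^2\}. \tag{13}$$

Comparing the stepsize with a squared slack, as in (13), is an idea of [3], also used in [2]. The propositions of this section assume Assumptions 1–3 and hold with either test.

We first check that the line searches supply (9). The identification of the cone $T(\bar x)$ is as in [9].

**Proposition 4.1.** *Suppose that $z_k\to\bar x$ and (8) holds along an infinite set of iterations. Then, along an infinite subset, $w^k(z_k)$ converges to a vector $\lambda\ge0$ that satisfies (2).*

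**Proof.** Pass to a subset on which $D_k$ is a fixed list $p^1,\dots,p^r$. Since $\sigma_k^\ell\le t_k^{\ell+1}\le\Delta_k$, we have $\|y_k^\ell-z_k\|\le r\Delta_k\to0$. In particular $x_k\to\bar x$. Choose $\nu\in(0,\bar\nu]$ smaller than every positive slack $b_j-a_j^\top\bar x$. Then $T(x_k;\nu)=T(\bar x)$ for large $k$, so the $p^\ell$ that lie in $T(\bar x)$ generate this cone.

Along such a $p^\ell$, only linear constraints inactive at $\bar x$ can limit the step. So $\bar\sigma>\Delta_k/\delta$ for large $k$. The line search from $y_k^\ell$ therefore stops because a step $\xi_k\in\{t_k^\ell,\ t_k^{\ell+1}/\delta\}$ is not acceptable. This is (9), and Proposition 3.1 applies. □

Next we bound the slack in the barrier terms. As in [5], the starting point serves for comparison.

**Proposition 4.2.** *There is a $c>0$ such that $s(z_k)\ge c\,\epsilon_k$ for all $k$. Under (A), it can be chosen so that also $s(z_k)\ge c$ for all $k$.*

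**Proof.** We have $Z_k(z_k)\le Z_k(x_k)\le Z(\tilde x;\mu_0,\epsilon_k)$ for all $k$. Indeed, the second inequality holds at $k=0$ and, by Step 3, after each reduction of $\epsilon$. It persists in between, since neither a sweep nor a decrease of $\mu$ increases $Z$.

Now $h_j(\tilde x;\epsilon_k)\le v(\tilde x)/\epsilon_k+v(\tilde x)/s(\tilde x)$ for every $j$, and $f$ is bounded on $\mathcal S$. So (3) and (5) give a constant $C>0$ with

$$\frac{\alpha_i}{s_i(z_k)}\le C+\frac{v(\tilde x)-g_i(z_k)}{\epsilon_k}\qquad\text{for all } i,k.$$

The right side is $O(1/\epsilon_k)$, which proves the first claim. Moreover, if $g_i(z_k)\ge v(\tilde x)$ then $s_i(z_k)\ge\alpha_i/C$. Otherwise $s_i(z_k)>\alpha_i-v(\tilde x)$, which is positive under (A). □

The two parts of the theorem now reduce to checking (8).

**Proposition 4.3.** *Under (A), (B) or (C), the penalty parameter is reduced finitely many times.*

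**Proof.** Suppose that the test succeeds on an infinite set $U$ of iterations. Then $\epsilon_{k+1}\le\tau\epsilon_k$ for $k\in U$, so $\epsilon_k\to0$. Since $\mu_{k+1}=\min\{\mu_k,\Delta_k^{q_1}\}$, the test gives

$$\Delta_k^{q_2-q_1}<\epsilon_k,\qquad\frac{\Delta_k}{\mu_k\epsilon_k}<\Delta_k^{1-q_2}\qquad(k\in U).$$

Thus $\Delta_k\to0$ along $U$, and hence $\mu_k\to0$. By these inequalities and Proposition 4.2, or by (13), we also have for $k\in U$

$$\frac{\Delta_k}{\mu_k\,s(z_k)^2}\le\begin{cases}c^{-2}\epsilon_0\,\Delta_k^{1-q_2}&\text{under (A)},\\ c^{-2}\Delta_k^{1+q_1-2q_2}&\text{under (B)},\\ \Delta_k^{1-q_2}&\text{under (C)}.\end{cases}$$

So (8) holds along $U$. By compactness and Proposition 4.1, $\{w^k(z_k)\}_U$ has a convergent subsequence. But $v(z_k)>0$ for $k\in U$, so (7) gives $\sum_iw_i^k(z_k)\ge1/(2\epsilon_k)\to\infty$, a contradiction. □

**Proposition 4.4.** *Suppose that the penalty parameter is reduced finitely many times. Then $\Delta_k\to0$, the set $K=\{k:\mu_{k+1}<\mu_k\}$ is infinite, and every accumulation point of $\{x_k\}_K$ is a KKT point of Problem (1).*

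**Proof.** Consider only iterations after the last reduction, so that $\epsilon_k=\epsilon$. Then

$$Z_{k+1}(x_{k+1})\le Z_k(x_{k+1})\le Z_k(x_k)-\gamma\sum_\ell(\sigma_k^\ell)^2 .$$

Since $Z_k\ge\min_{\bar{\mathcal S}}f$ on $\mathcal S$, the steps $\sigma_k^\ell$ tend to zero. Each line search passes to the next a tentative step $t^+\le\theta t+\sigma$, so the tentative steps tend to zero too. Hence $\Delta_k\to0$ and $\mu_k\to0$, and $K$ is infinite.

For $k\in K$ we have $\mu_k>\mu_{k+1}=\Delta_k^{q_1}$, so $\Delta_k/\mu_k\le\Delta_k^{1-q_1}\to0$. As $s(z_k)\ge c\epsilon$ by Proposition 4.2, (8) holds along $K$. Furthermore, the failure of the test gives

$$\min\{\epsilon,v(z_k),s(z_k)^2\}\le\Delta_k^{q_2-q_1}\qquad(k\in K),$$

so $v(z_k)\to0$ along $K$.

Let $x_k\to\bar x$ along an infinite subset of $K$. Since $\|z_k-x_k\|\le r_k\Delta_k$, also $z_k\to\bar x$ along it. Hence $\bar x$ is feasible, and Proposition 4.1 provides multipliers satisfying (2). □

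Together, Propositions 4.3 and 4.4 give the corrected theorem.

**Theorem 4.5.** *Let $f$ and $g$ be continuously differentiable, let Assumptions 1–3 hold, and let one of (A), (B), (C) hold. Then Algorithm DeFCon reduces the penalty parameter finitely many times, $\{x_k\}$ is bounded, $K$ is infinite, and every accumulation point of $\{x_k\}_K$ is a KKT point of Problem (1).*

## 5. Case study: convergence to an infeasible point

This section is not needed for Theorem 4.5. It shows that some condition beyond Assumptions 1–3 is necessary.

To exclude a limit point on the barrier, [5, equation (42)] asserts that $\epsilon h_i\to+\infty$ when $g_i\to\alpha_i$. However, $\epsilon h_i=g_i+\epsilon g_i/s_i$, and $\epsilon\to0$ at the same time. One obtains only $\liminf\epsilon h_i\ge\alpha_i$. This still gives the intended contradiction under (A), but in general the conclusion fails.

**Proposition 5.1.** *There are a linear program and a run of Algorithm DeFCon with the test (12), satisfying Assumptions 1–3, in which the penalty parameter is reduced infinitely often and $\{x_k\}$ converges to an infeasible point.*

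**Proof.** For $x=(x',x'')\in\mathbb R^2$, take $f=0$, $\alpha=(1,4)$ and

$$g_1(x)=1+126(x'-x''),\qquad g_2(x)=2+126(x''/2-x').$$

Let $Ax\le b$ consist of $g_1\ge-1$ and $g_2\ge-1$. Since $g$ is an affine bijection, Assumption 1 holds. So does Assumption 2: choose $d$ with $\nabla g_i^\top d=-1$ if $g_i(x)\ge0$, and $\nabla g_i^\top d=0$ otherwise.

Every sweep uses the positive spanning set $p^1=(1,0)$, $p^2=(0,1)$, $p^3=(-\frac35,-\frac45)$. A step $t$ along these directions changes $g$ by $126t$ times $(1,-1)$, $(-1,\frac12)$ and $(\frac15,\frac15)$, respectively. Let $P(\eta)=(-\eta/126,0)$, so that $g(P(\eta))=(1-\eta,2+\eta)$. The data are

$$\gamma=1,\quad\theta=\delta=\tfrac12,\quad\tau=\tfrac1{16},\quad q_1=\tfrac16,\quad q_2=\tfrac56,$$
$$\epsilon_0=2^{-12},\quad\mu_0=\tfrac14,\quad\tilde t=\epsilon_0/2,\quad\tilde x=P(\tfrac1{64}).$$

All iterates below have $g>0$, and all trial steps are at most $2^{-12}$. Hence the linear constraints never shorten a step, and Assumption 3 holds with $\bar\nu=1$.

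Let $\epsilon\le\epsilon_0$, $\mu\le2\epsilon^{1/4}$ and $\epsilon\le\eta\le\frac1{64}$. At $P(\eta)$,

$$h_1=(1-\eta)\Big(\frac1\epsilon+\frac1\eta\Big)\le\frac2\epsilon-2,\qquad h_2=\frac{2+\eta}{\epsilon}+\frac{2+\eta}{2-\eta}\ge\frac2\epsilon+2,$$

and (5) gives

$$\frac{2+\eta}\epsilon+1\le Z(P(\eta);\mu,\epsilon)\le\frac{2+\eta}\epsilon+2. \tag{14}$$

The functions $h_1$, $h_2$ and $Z$ are convex on $\Omega$. We need three facts.

(i) *At $P(\eta)$, no step along $p^2$ or $p^3$ is acceptable.* Since $\epsilon^{-1/4}\ge8$,
$$w_1/w_2\le e^{-4/\mu}(1+1/\epsilon)\le e^{-2\epsilon^{-1/4}}(1+1/\epsilon)<\tfrac12 .$$
Thus $Z$ has positive slope along both directions, and convexity gives the claim.

(ii) *At $P(64\epsilon)$, the step $\epsilon/2$ along $p^1$ is acceptable, and no step $t\ge\epsilon$ is.* The former leads to $P(\epsilon)$ and lowers $Z$ by at least $62$, by (14). The latter leaves $\Omega$.

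(iii) *At $P(\epsilon)$, no step $t\ge\epsilon^{3/2}/8$ along $p^1$ is acceptable.* If such a step stays in $\Omega$, then by convexity it raises $h_1$ from $2/\epsilon-2$ by at least $126t/\epsilon^2>5$. But $Z(P(\epsilon);\mu,\epsilon)\le2/\epsilon+3$.

We claim that immediately after $j$ reductions of the penalty parameter,

$$\epsilon=64^{-j}\epsilon_0,\qquad x=P(64\epsilon),\qquad\mu=2\epsilon^{1/4}.$$

This holds for $j=0$; assume it for $j$. The tentative step is then $\tilde t=8^{2j}\epsilon/2$. Since $\Delta_k^{q_2}/\mu_{k+1}\ge\Delta_k^{2/3}$, the test fails as long as $\Delta_k\ge\epsilon^{3/2}$. A sweep that does not move has $\Delta_k=t_k^1$ and divides the tentative step by $8$.

By (i) and (ii), the first $2j$ sweeps do not move. The next one moves to $P(\epsilon)$, has $\Delta_k=\epsilon/2$, and leaves the tentative step $\epsilon/8$. By (i) and (iii), the following sweeps do not move, and $\Delta_k$ takes the values $\epsilon/8,\epsilon/8^2,\dots$ until it falls below $\epsilon^{3/2}=8^{-j-2}\epsilon$. At that iteration,

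$$\Delta_k=\epsilon^{3/2}/8,\qquad\mu_{k+1}=\Delta_k^{1/6}=2(\epsilon/64)^{1/4},\qquad\Delta_k^{q_2}/\mu_{k+1}=\epsilon/4.$$

As $v(z_k)>2$, the test succeeds and $\epsilon_{k+1}=\epsilon/64$. By (14) with the new parameters, $Z_{k+1}(\tilde x)>Z_{k+1}(P(\epsilon))$. Hence $x_{k+1}=P(\epsilon)=P(64\epsilon_{k+1})$, which proves the claim.

So there are infinitely many reductions, and $x_k\to P(0)$, where $g=(1,2)$. □

## 6. Conclusions

Both parts of the convergence theorem for Algorithm DeFCon follow from Proposition 3.1, applied once at the iterations that reduce the penalty parameter and once at those that reduce the smoothing parameter. Continuous differentiability suffices. Assumptions 1–3 alone do not prevent the method from stalling at the barrier, but adding any one of (A), (B) and (C) does. We do not claim that these are the weakest such conditions.

## References

[1] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

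[2] A. Brilli, A. L. Custódio, G. Liuzzi and E. J. Silva, *Nonlinear derivative-free constrained optimization with a penalty-interior point method and direct search*, arXiv:2407.21634 (2024).

[3] A. Brilli, G. Liuzzi and S. Lucidi, *An interior point method for nonlinear constrained derivative-free optimization*, arXiv:2108.05157 (2021).

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian, *Acceleration with a ball optimization oracle*, arXiv:2003.08078 (2020).

[5] G. Liuzzi and S. Lucidi, *A derivative-free algorithm for inequality constrained nonlinear programming*, Report R. 659, IASI–CNR, Rome, 2007.

[6] G. Liuzzi and S. Lucidi, *A derivative-free algorithm for inequality constrained nonlinear programming via smoothing of an $\ell_\infty$ penalty function*, SIAM J. Optim., 20 (2009), pp. 1–29.

[7] G. Liuzzi, S. Lucidi and M. Sciandrone, *A derivative-free algorithm for linearly constrained finite minimax problems*, SIAM J. Optim., 16 (2006), pp. 1054–1075.

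[8] G. Liuzzi, S. Lucidi and M. Sciandrone, *Sequential penalty derivative-free methods for nonlinear constrained optimization*, SIAM J. Optim., 20 (2010), pp. 2614–2635.

[9] S. Lucidi, M. Sciandrone and P. Tseng, *Objective-derivative-free methods for constrained optimization*, Math. Program., 92 (2002), pp. 37–59.

[10] E. J. McShane, *The Lagrange multiplier rule*, Amer. Math. Monthly, 80 (1973), pp. 922–925.

[11] S. Xu, *Smoothing method for minimax problems*, Comput. Optim. Appl., 20 (2001), pp. 267–279.
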